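# Sharp minimax constants for Bures chi-squared tomography in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R_n(d,r)$ be the minimax expected Bures chi-squared loss for estimating a $d$-dimensional state of rank at most $r$ from $n$ collectively measured copies. Put
$$\Gamma(d,r)=2(d-r)\sqrt{rd}+2rd-r-1 .$$
We prove that $\liminf_n nR_n\ge\Gamma$ and $\limsup_n nR_n\le\Gamma+O(1/d)$ for all $d\ge2$ and $1\le r\le d$. The limit is exactly $\Gamma$ when $r<d$ and $d$ exceeds a universal constant. It is also exact for pure states in every dimension, and for qubits, where it equals $5$. The general upper bound comes from Keyl's measurement followed by an explicit analogue of Laplace's rule of succession, and needs no assumption on spectral gaps or small eigenvalues. Its proof majorizes the Bures weights by the solution of a triangular Lyapunov equation.

## 1 Introduction

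On a $d$-letter alphabet, the minimax expected chi-squared loss is asymptotic to $(d-1)/n$, and the add-one rule attains it [2]. Protection against unseen letters is therefore free to first order. For a quantum state, protection against unseen directions can dominate the loss. We compute its price.

Flammia and O'Donnell [3] reached Bures chi-squared error $\varepsilon$ with $\widetilde O(\sqrt r\,d^{3/2}/\varepsilon)$ copies, and Pelecanos, Spilecki, Tang, and Wright [4] removed the logarithms. The paper [1] proves a lower bound of this order using states that are maximally mixed on a subspace; see also [5]. These results leave the leading constant open. The exact risk computed in [1, Theorem A.1] concerns pure states and a different loss.

Our hard instances have rapidly decreasing nonzero eigenvalues. The lower bound follows from posterior second moments under a random purification. Most of the work is in the upper bound, which must cover every spectrum, including clustered eigenvalues and eigenvalues of order $1/n$. We write the risk as an average over Young diagrams with $n+2$ boxes and bound the contribution of each diagram.

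Local asymptotic normality gives sharp constants for quadratic losses near a fixed state with separated nonzero eigenvalues [6, 7, 8]. It predicts the part of $\Gamma$ due to eigenvalues and rotations, but is not uniform as eigenvalues approach zero. For the squared Bures distance on all qubits, Acharya and Guţă [9] placed the constant between $5/4$ and $3/2$. Hayashi, Dasgupta, and Warsi [10] found the exact pure-state risk in relative entropy.

The measurement we use is due to Keyl [11]. Its moments were studied by adding boxes to a Young diagram in [12, 13], and the row corrections of [13] are a precursor of our estimator. We also use Jucys–Murphy elements [14], the triangular matrix of Perelomov and Popov [15], and Kerov's cotransition measure [16]. The ingredients specific to this paper are the Lyapunov majorant of Section 3.3 and the inequality of Section 4.2.

### 1.1 Model, loss, and results

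Throughout, $d\ge2$, $1\le r\le d$, and
$$s=d-r,\qquad c=\sqrt{rd}.$$
Thus $r\le c\le d\le c+s\le 2d$. The symbols $O$ and $\lesssim$ hide universal constants.

For $A>0$ with eigenvalues $a_i$, write $\rho$ in an eigenbasis of $A$ and set
$$Q_A(\rho)=\sum_{i,j}\frac{2|\rho_{ij}|^2}{a_i+a_j},\qquad \chi^2_{\rm B}(\rho\,\|\,A/\operatorname{Tr}A)=\operatorname{Tr}A\cdot Q_A(\rho)-1. \tag{1}$$
A singular estimate is evaluated on its support, with infinite loss if that support does not contain the support of $\rho$. We use the standard inequality $\|\rho-\sigma\|_1^2\le\chi^2_{\rm B}(\rho\|\sigma)$ [1, Lemma 1.4].

A learner applies any POVM to $\rho^{\otimes n}$ and outputs a state $\widehat\sigma$ of any rank. The minimax risk is
$$R_n(d,r)=\inf_{\text{learners}}\ \sup_{\operatorname{rank}\rho\le r}\mathbb E\,\chi^2_{\rm B}(\rho\,\|\,\widehat\sigma).$$

**Theorem 1.1 (Lower bounds).** *For all $d$ and $r$,*
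$$\liminf_{n\to\infty}nR_n(d,r)\ge\Gamma(d,r).$$
*Moreover, for every $n$,*
$$R_n(d,r)\ge\frac{2d\big(\sqrt{r(r+d)}-r\big)-1}{n+rd+1}. \tag{2}$$
*Both bounds hold even if the learner receives copies of an unknown purification in $\mathbb C^d\otimes\mathbb C^r$.*

**Theorem 1.2 (Upper bound).** *There are universal constants $C_0,d_0$ such that, for $n\ge\Gamma=\Gamma(d,r)$, the estimator of Section 3.1 satisfies*
$$\sup_{\operatorname{rank}\rho\le r}\mathbb E\,\chi^2_{\rm B}(\rho\,\|\,\widehat\sigma)\le\frac{\Gamma+\kappa}{n}+\frac{\Gamma^2}{4n^2}.$$
*Here $\kappa=0$ if $r<d$ and $d\ge d_0$, and $\kappa=C_0/d$ otherwise.*

Together with Appendix A, these theorems give the following.

**Corollary 1.3.** *We have $nR_n(d,r)\to\Gamma(d,r)$ if $r<d$ and $d\ge d_0$, if $r=1$, or if $d=2$.*

The constant has three sources:
$$\Gamma=(r-1)+4\Big[\binom r2+rs\Big]+2s\big(\sqrt{rd}-r\big).$$
They are the eigenvalues, the rotations, and the mass placed outside the estimated support.

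In the cases outside Corollary 1.3, which include $r=d\ge3$, we do not close the additive gap $C_0/d$. We do not compute $d_0$. The sharp constants concern expected loss, whereas the main theorems of [1] use a fixed success probability.

## 2 Posterior moments and the lower bounds

Let $\psi$ be a Haar-random unit vector in $\mathbb C^d\otimes\mathbb C^r$, and let $\rho$ be its first marginal. Give the learner $\psi^{\otimes n}$, and put $N=n+rd$. A singular output has infinite posterior loss, so we consider only positive definite outputs.

### 2.1 Posterior second moments

**Lemma 2.1.** *Condition on an outcome whose output has eigenvalues $a_i/N$, and let $\mathcal L$ be the posterior expected loss. There are numbers $\beta_i\ge r$ such that*
$$(N+1)\mathcal L+1\ge\sum_i\frac{(\beta_i-a_i)^2}{a_i}+\sum_{i,j}\frac{2\max(\beta_i,\beta_j)}{a_i+a_j}. \tag{3}$$
*The terms whose indices all lie in a given set of size $k$ sum to at least $2k(\sqrt{r(r+k)}-r)$.*

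*Proof.* Restrict the POVM density to the symmetric subspace, normalize it to a state, and write $\langle\cdot\rangle$ for expectation in that state. Let $\mathsf a_{i\alpha}$ be the bosonic annihilation operators, with $i$ indexing an eigenbasis of the output. They satisfy $\mathsf a_{i\alpha}\psi^{\otimes(n+1)}=\sqrt{n+1}\,\psi_{i\alpha}\psi^{\otimes n}$. The Haar average of $|\psi\rangle\langle\psi|^{\otimes(n+2)}$ is the normalized symmetric projector. Hence
$$N(N+1)\,\mathbb E\big[|\rho_{ij}|^2\mid\text{outcome}\big]=\sum_{\alpha,\alpha'}\langle\mathsf a_{i\alpha}\mathsf a_{j\alpha'}\mathsf a^*_{j\alpha}\mathsf a^*_{i\alpha'}\rangle=\langle M_{ij}M_{ij}^*\rangle+\langle M_{ii}\rangle,$$
where $M_{ij}=\sum_\alpha\mathsf a_{i\alpha}\mathsf a^*_{j\alpha}$.

Set $\beta_i=\langle M_{ii}\rangle$, so that $\beta_i\ge r$ and $\sum_i\beta_i=N$. The displayed moment is symmetric in $i,j$, so it is at least $\max(\beta_i,\beta_j)$. For $i=j$ it is at least $\beta_i^2+\beta_i$. Substitution in (1) gives (3).

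Put $t_i=a_i/\beta_i$, and let $t$ be the mean of the $t_i$ over the given set. By convexity, the terms in that set sum to at least
$$r\sum_i\frac{(1-t_i)^2}{t_i}+\sum_{i,j}\frac2{t_i+t_j}\ \ge\ rk\Big(\frac1t-2+t\Big)+\frac{k^2}t .$$
Minimizing over $t>0$ finishes the proof. □

### 2.2 Proof of Theorem 1.1

Taking $k=d$ gives (2).

For the asymptotic bound, suppose that along a sequence of $n$ there are learners with worst-case risk at most $M/n$. Fix a spectrum $\alpha$ with $\alpha_1\ge\dots\ge\alpha_r>0$ and all other entries zero, and fix $0<\varepsilon<\alpha_r/4$.

Use $\lceil\sqrt n\rceil$ additional copies to form a consistent estimate of the spectrum, without changing the output. Let $\mathcal A$ be the event that this estimate is within $\varepsilon$ of $\alpha$ in every coordinate. The prior has full support, so $\mathbb P(\mathcal A)$ stays bounded away from zero. Given $\psi$, the event $\mathcal A$ is independent of $\widehat\sigma$. The posterior loss in the enlarged experiment therefore satisfies
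$$\mathbb E[\mathcal L\mid\mathcal A]\le M/n .$$
The output is consistent in trace norm. So, given $\mathcal A$, its ordered spectrum is within $3\varepsilon$ of $\alpha$ with probability tending to one.

Apply Lemma 2.1 to such an outcome, now with $N=n+\lceil\sqrt n\rceil+rd$. Either $(N+1)\mathcal L\ge\Gamma$, or the first sum in (3) is at most $\Gamma+1$. In the second case $\beta_i/a_i\to1$ uniformly for $i\le r$. Using the block bound on the last $s$ indices, we get
$$(N+1)\mathcal L+1\ge r+\sum_{i\le r}\sum_{j>i}\frac{4a_i}{a_i+a_j}+2s(c-r)-o(1).$$
Average over outcomes, let $n\to\infty$, and then let $\varepsilon\to0$. This gives
$$M\ge\Gamma-\sum_{i<j\le r}\frac{4\alpha_j}{\alpha_i+\alpha_j}.$$
Finally let every ratio $\alpha_{i+1}/\alpha_i$ tend to zero. □

## 3 Keyl's measurement and a risk formula

### 3.1 The estimator

For a partition $\lambda$ of $n$, let $P_\lambda$ be the isotypic projector on $(\mathbb C^d)^{\otimes n}$. Let $v_\lambda$ be a unit highest-weight vector, $V_\lambda$ the irreducible $U(d)$-module it generates, and $f^\lambda$ the number of standard tableaux. Keyl's measurement [11, 12] returns $(\lambda,U)$ with law
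$$f^\lambda\dim V_\lambda\,\big\langle v_\lambda,(U^*\rho U)^{\otimes n}v_\lambda\big\rangle\,dU .$$
The marginal law of $\lambda$ is $\operatorname{Tr}(P_\lambda\rho^{\otimes n})$, and $\lambda$ has at most $r$ rows almost surely. All partitions below have at most $r$ rows.

Put $\ell_j(\lambda)=\lambda_j+d-j$ for $j\le d$. Define
$$b_i=\ell_i(\lambda)+c\quad(i\le r),\qquad b_{r+1}=c,\qquad a_i=b_i\prod_{k<i}\frac{b_k}{b_k+1}.$$
Vectors and matrices indexed by $\{1,\dots,r+1\}$ are extended to $d$ coordinates by repeating the last index $s$ times. Accordingly, set $d_i=1$ for $i\le r$ and $d_{r+1}=s$, and write $\Sigma(w)=\sum_id_iw_i$. With $A=\operatorname{diag}(a)$, the output is
$$\widehat\sigma=UAU^*/\operatorname{Tr}A .$$

### 3.2 Two added boxes

A *path* is a chain $\lambda\subset\nu\subset\mu$ of partitions of $n$, $n+1$, and $n+2$. Its weight is
$$\omega=(n+1)(n+2)f^\lambda/f^\mu .$$
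Let $x-d$ and $y-d$ be the contents (column minus row) of the boxes $\nu/\lambda$ and $\mu/\nu$. If the first box lies in row $k$, then $x=\ell_k(\nu)$. Write
$$X=x+c,\qquad Y=y+c .$$
Both are at least $d$.

For given $\lambda\subset\mu$, there is one path if $|x-y|=1$. Otherwise there are two, with $x$ and $y$ exchanged. The case $y=x+1$ means that both boxes lie in one row.

Write $\langle W,C\rangle=\sum_{i,j}W_{ij}C_{ij}$. Define a $d\times d$ matrix $L$ by $(Lw)_i=\ell_i(\lambda)w_i+\sum_{j\ge i}w_j$.

**Lemma 3.1.** *For each $\lambda\subset\mu$ there are real symmetric matrices $C,D$, with $D_{ij}\ge0$, and for each path there is a probability row vector $K_x$, with the following properties. They are invariant under permutations of the last $s$ indices. For any symmetric weights $W=W(\lambda)$,*
$$(n+1)(n+2)\,\mathbb E\sum_{i,j}W_{ij}|(U^*\rho U)_{ij}|^2=\mathbb E_\mu\sum_{\lambda\subset\mu}\langle W,C\rangle, \tag{4}$$
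*where $\mu$ has law $\operatorname{Tr}(P_\mu\rho^{\otimes(n+2)})$. With sums over the paths from $\lambda$ to $\mu$,*
$$\sum_jD_{ij}=\sum_{\rm paths}\omega K_x(i),\qquad\sum_jC_{ij}=\sum_{\rm paths}\frac{\omega K_x(i)}{y-x}. \tag{5}$$
*Finally, $K_xL=xK_x$ and*
$$(x+y)\langle W,C\rangle=\langle LW+WL^{\mathsf T},C\rangle+\sum_{i,j}W_{i\vee j,\,i\vee j}D_{ij}. \tag{6}$$

*Proof.* Work on $V_\lambda\otimes\mathbb C^d\otimes\mathbb C^d$. Write $|ij\rangle=v_\lambda\otimes e_i\otimes e_j$, and let $S$ swap the last two factors. With $Z=\omega\dim V_\lambda/\dim V_\mu$, set
$$C_{ij}=Z\langle ij|P_\mu|ji\rangle,\qquad D_{ij}=Z\langle ij|P_\mu|ij\rangle,\qquad K_x(i)=\frac{\dim V_\lambda}{\dim V_\nu}\|P_\nu(v_\lambda\otimes e_i)\|^2 .$$
The invariance holds because $U(s)$, acting on the last $s$ coordinates, fixes $v_\lambda$. Equation (4) follows from
$$\int(U^*\rho U)^{\otimes(n+2)}dU=\sum_\mu\frac{\operatorname{Tr}(P_\mu\rho^{\otimes(n+2)})}{f^\mu\dim V_\mu}P_\mu .$$

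The Jucys–Murphy elements $J_1=\sum_{k\le n}(k,n+1)$ and $J_2=SJ_1S+S$ act on the component of a path by $x-d$ and $y-d$. Since $J_2S-SJ_1=1$, the compression of $S$ to that component is $1/(y-x)$. The module $V_\lambda\otimes\mathbb C^d$ is multiplicity free. By Schur's lemma, the partial traces of $P_\mu$ and $P_\mu S$ over the last factor therefore act on $V_\nu$ by $\dim V_\mu/\dim V_\nu$ times $1$ and $1/(y-x)$, respectively. This proves (5). The same argument gives $\sum_iK_x(i)=1$.

Let $E_{kh}$ be the action of a matrix unit on the whole tensor product. Because $v_\lambda$ is a highest-weight vector,
$$J_1|kl\rangle=(\lambda_k-k+1)|kl\rangle-\mathbf 1_{l<k}|lk\rangle+\sum_{h<k}E_{kh}|hl\rangle .$$
The operator $E_{kh}$ commutes with $P_\mu$, and for $h<k$ we have $\langle ij|E_{kh}=\delta_{ik}\langle hj|+\delta_{jk}\langle ih|$. Evaluating $Z\langle ij|P_\mu(J_1+SJ_1S+S)|ji\rangle$ gives
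$$(x+y)C_{ij}=(\ell_i+\ell_j)C_{ij}+\sum_{h\le i}C_{hj}+\sum_{h\le j}C_{ih}+\delta_{ij}\sum_{h\vee h'=i}D_{hh'} .$$
This is (6). With one added factor, the same calculation gives $xK_x(i)=\ell_iK_x(i)+\sum_{h\le i}K_x(h)$. □

The last recursion shows that $K_x$ is supported on $i\ge k$ when the first box lies in row $k$.

### 3.3 A Lyapunov majorant

Let $B$ be the $(r+1)\times(r+1)$ matrix with $(Bw)_i=b_iw_i-\sum_{k<i}w_k$, and let $\mathbf 1$ be the all-ones vector. From now on,
$$W=2\int_0^\infty e^{-Bt}\mathbf 1\mathbf 1^{\mathsf T}e^{-B^{\mathsf T}t}\,dt .$$
It solves $BW+WB^{\mathsf T}=2\cdot\mathbf 1\mathbf 1^{\mathsf T}$, that is,
$$(b_i+b_j)W_{ij}=2+\sum_{k<i}W_{kj}+\sum_{k<j}W_{ik}. \tag{7}$$

**Lemma 3.2.** *We have $W_{ij}\ge2/(a_i+a_j)$ for all $i,j$, and $W_{ki}\le2W_{kk}$ for $k<i$.*

*Proof.* The sequence $\xi_i=1/a_i$ is nondecreasing and satisfies $B\xi=\mathbf 1$. Thus $W^0_{ij}=2\xi_i\xi_j/(\xi_i+\xi_j)$ obeys
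$$b_iW^0_{ij}=\frac{2\xi_j}{\xi_i+\xi_j}\Big(1+\sum_{k<i}\xi_k\Big)\le\frac{2\xi_j}{\xi_i+\xi_j}+\sum_{k<i}W^0_{kj}.$$
Add the inequality with $i,j$ exchanged and compare with (7). Induction on $i+j$ gives $W\ge W^0$.

The vector $w(t)=e^{-Bt}\mathbf 1$ is nonnegative, and
$$(w_{i+1}-w_i)'=-b_{i+1}(w_{i+1}-w_i)+(b_i-b_{i+1}+1)w_i .$$
Hence $w_{i+1}\ge w_i$, so $W$ is nondecreasing in each index. For $k<i$, (7) then gives
$$(b_k+b_i)W_{ki}\le1+b_kW_{kk}+(i-1)W_{ki}.$$
Now use $b_i\ge r\ge i-1$ and $b_kW_{kk}\ge1$. □

For any partition, define
$$\theta_\lambda(z)=\prod_{k\le r}\Big(1+\frac1{\ell_k(\lambda)+z}\Big),\qquad\Pi_\lambda(z)=\prod_{k\le d}\Big(1+\frac1{\ell_k(\lambda)+z}\Big)=\Big(1+\frac sz\Big)\theta_\lambda(z).$$
For fixed $\mu$, put $X_k=\ell_k(\mu)+c$ and $\eta_2=\sum_{k\le r}X_k^{-2}$. Integrals in $u$ are over $\mathbb R$.

**Proposition 3.3.** *For each $\mu$ we have $\sum_{\lambda\subset\mu}\langle W,C\rangle\le F_1+F_2$, where, summing over all paths ending at $\mu$,*
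$$F_1=\sum\frac{\omega\,I_\lambda(x)}{y-x},\qquad I_\lambda(x)=\frac1\pi\int\frac{|\Pi_\lambda(c+iu)|^2}{X^2+u^2}\,du,$$
$$F_2=\sum\omega\,\frac{\Pi_\lambda(c)^2-s^2/c^2-\eta_2-1/X}{X(X+Y)}-\sum\frac{\omega}{2XY(y-x)} .$$

*Proof.* For an extended vector $w$, the last $s$ entries of $Lw$ have mean $sw_{r+1}$. By the invariance in Lemma 3.1, we may therefore replace $(L+c)w$ by $Bw+\Sigma(w)\mathbf 1$ when pairing with $K_x$ or $C$. In particular,
$$X\,K_xw=K_xBw+\Sigma(w). \tag{8}$$
Put $g_i=\sum_kd_kW_{ki}$ and $\overline W_i=W_{ii}$. Since $\overline W_{i\vee j}=\overline W_i+\overline W_j-\overline W_{i\wedge j}$, Equations (5)–(7) give
$$(X+Y)\langle W,C\rangle=\sum_{\rm paths}\omega\Big[\frac{2K_x(\mathbf 1+g)}{y-x}+2K_x\overline W\Big]-\sum_{i,j}\overline W_{i\wedge j}D_{ij}. \tag{9}$$
We treat the three terms in turn.

*First term.* For $z=c+iu$, let $\xi(z)=(B+iu)^{-1}\mathbf 1$. Telescoping gives $\Sigma(\xi(z))=\Pi_\lambda(z)-1$, so (8) gives $K_x\xi(z)=\Pi_\lambda(z)/(X+iu)$. By Plancherel's theorem, $W=\pi^{-1}\int\xi(z)\xi(z)^*du$. Closing the contour to the right shows that $\pi^{-1}\int\Pi_\lambda(z)(X+iu)^{-1}du=1$ as a principal value. Therefore
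$$K_x(\mathbf 1+g)=XI_\lambda(x).$$

*Second term.* Let $w=B^{-1}(\mathbf 1+g/2)$. Apply the functional $\Sigma\circ B^{-1}$ to both indices of the Lyapunov equation. This gives $\Sigma(B^{-1}g)=(\Pi_\lambda(c)-1)^2$, and hence $1+2\Sigma(w)=\Pi_\lambda(c)^2$. By (8),
$$2K_xw=I_\lambda(x)+\Pi_\lambda(c)^2/X .$$
For $\Delta=w-\overline W$, Equation (7) and Lemma 3.2 give
$$(B\Delta)_i=\frac{g_i}2-\sum_{k<i}(W_{ki}-W_{kk})\ge\frac{d_iW_{ii}}2\ge\frac{d_i}{2a_i}.$$
The matrix $B^{-1}$ is entrywise nonnegative, with diagonal entries $1/b_i$. Also $a_i\le b_i$, and $b_k\le X_k$ for $k\le r$. Hence $2\Sigma(\Delta)\ge s^2/c^2+\eta_2$ and $2K_xB\Delta\ge K_x\xi(c)\ge1/X$. Another use of (8) gives
$$2K_x\overline W\le I_\lambda(x)+\frac{\Pi_\lambda(c)^2-s^2/c^2-\eta_2-1/X}{X}.$$

*Third term.* The last sum in (9) is nonnegative. If both boxes lie in row $k$, then $D$ has total mass $\omega$ and is supported on $i,j\ge k$. The sum is then at least $\omega/b_k=\omega/(X-1)$. In every case, therefore,
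$$\frac1{X+Y}\sum_{i,j}\overline W_{i\wedge j}D_{ij}\ge\sum_{\rm paths}\frac{\omega}{2XY(y-x)},$$
because the right side is nonpositive unless $y=x+1$.

Substitute these three estimates in (9), and use $2X/(y-x)+1=(X+Y)/(y-x)$. □

## 4 A uniform bound over Young diagrams

Fix $\mu$, and omit the subscript $\mu$ from $\Pi$ and $\theta$. Set
$$\eta=\sum_{k\le r}\frac1{X_k},\qquad\mathcal E=\sum_{k\le r}\frac{d-k+1}{X_k}.$$
Since $X_1\ge\dots\ge X_r\ge d$, we have $\eta\le1$, $\eta_2\le\eta/d$, and
$$\frac dr\,\eta\le(1+s)\eta\le\mathcal E,\qquad d\eta^2\le\sum_{k,l\le r}\frac1{\max(X_k,X_l)}\le\frac{2r}d\,\mathcal E. \tag{10}$$

### 4.1 Summation over paths

Factor $\omega=q_yq'_x$, where $q_y=|\mu|f^\nu/f^\mu$ and $q'_x=|\nu|f^\lambda/f^\nu$. The branching rule gives $\sum_yq_y=|\mu|$.

Frobenius' formula is $f^\mu=|\mu|!\prod_{i<j}(\ell_i-\ell_j)/\prod_i\ell_i!$, with $\ell=\ell(\mu)$. It shows that $p_y=q_y/y$ is the residue of $\Pi$ at $-y$. The only other possible pole is at $0$, so
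$$G(z):=\sum_y\frac{q_y}{y+z}=d+z-z\Pi(z). \tag{11}$$
Define $G_\nu$ in the same way from $q'$. Then
$$\Pi_\nu(z)=\Pi(z)\frac{(y+z)^2}{(y+z)^2-1},\qquad G_\nu(z)-G(z)=-\frac{(z+s)\theta(z)}{(y+z)^2-1}. \tag{12}$$
The ratio $\Pi_\lambda/\Pi_\nu$ has the same form, with $x$ in place of $y$.

Since $\Pi_\nu(-y)=0$, Equation (11) for $\nu$ gives $\sum_xq'_x/(y-x)=y-d$. Thus, for any function $\varphi$,
$$\sum_x\frac{q'_x\varphi(X)}{y-x}=(y-d)\varphi(Y)+\sum_xq'_x\,\varphi[X,Y],\qquad\varphi[X,Y]=\frac{\varphi(X)-\varphi(Y)}{Y-X}. \tag{13}$$
This identity removes the small denominators caused by nearly equal rows.

The residues of $\theta$ are nonnegative, sum to $r$, and dominate the $p_y$. Consequently $\sum_yp_y\le r$, and for real $z\ge c$,
$$\sum_y\frac{p_y}{y+z}\le\theta(z)-1\le2\sum_{k\le r}\frac1{\ell_k(\mu)+z}.$$
The same holds for $\nu$, whose shifted rows differ from those of $\mu$ by at most one. Put $\widetilde\omega=\omega/(xy)$. Summing first over $x$ and then over $y$, and using (10), we obtain
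$$\sum_y\frac{p_y}Y\lesssim\eta,\qquad\sum\widetilde\omega\Big(\frac1{X^2}+\frac1{Y^2}\Big)\lesssim\frac rd\,\eta,\qquad\sum\frac{\widetilde\omega}{X+Y}\lesssim\frac rd\,\mathcal E. \tag{14}$$

Let $\gamma=G(c)\in[0,r]$. For $z=c+iu$, define real functions $\delta,H,\Lambda$ of $u$ by
$$G(z)=d-\delta-iuH,\qquad H=\sum_y\frac{q_y}{Y^2+u^2},\qquad\Lambda=d-c-2\delta .$$

**Lemma 4.1.** *We have $F_1=\widetilde F_1+O(\mathcal E)$ and $F_2=\widetilde F_2+O(\mathcal E)$, where*
$$\widetilde F_1=\frac1\pi\int|\Pi(z)|^2(d-\delta+\Lambda H)\,du,\qquad\widetilde F_2=\frac{\gamma^2}2\Big(\Pi(c)^2-\frac{s^2}{c^2}\Big)-\frac r2 .$$

*Proof.* On the line $z=c+iu$ we have $|\theta|\lesssim1$ and $|\theta'|\lesssim r/(d^2+u^2)$. Hence $|\Pi|^2\lesssim1+s^2/(c^2+u^2)$. With $\varphi_0(X)=1/(X^2+u^2)$, it follows that
$$\int|\Pi|^2\varphi_0(X)\,du\lesssim\frac{1+s}X\qquad(X\ge d). \tag{15}$$

*The term $F_1$.* Put $\varphi(X)=|X+iu|^2/|(X+iu)^2-1|^2$. By (12) and (13),
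$$F_1=\frac1\pi\int|\Pi|^2\sum_yq_y\frac{\varphi(Y)}{\varphi_0(Y)}\Big[(y-d)\varphi(Y)+\sum_xq'_x\,\varphi[X,Y]\Big]du .$$
For $X\ge2$, direct calculation shows that both $\varphi/\varphi_0$ and $\varphi'/\varphi_0'$ equal $1+O(\varphi_0)$.

Replace $\varphi$ by $\varphi_0$ everywhere. The first term changes by $O(\sum_yp_y\int|\Pi|^2\varphi_0(Y)\,du)$. For the second, put $V=\min(X,Y)$. Each summand changes by a relative amount $O(V^{-2})$, and
$$\omega\,\varphi_0[X,Y]=\omega(X+Y)\varphi_0(X)\varphi_0(Y)\le2\widetilde\omega\,V\varphi_0(V).$$
By (14) and (15), both errors are $O((1+s)\eta)$.

Next,
$$\sum_xq'_x\,\varphi_0[X,Y]=\varphi_0(Y)\big(\operatorname{Re}G_\nu-Y\operatorname{Im}G_\nu/u\big).$$
By (12), the difference $G_\nu-G$ is $O(1/Y)$, has derivative $O(1/Y^2)$, and is real at $u=0$. Replacing $G_\nu$ by $G$ thus changes the last display by $O(\varphi_0(Y)/Y)$. The total error is again $O((1+s)\eta)$.

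The remaining integrand is $|\Pi|^2[\operatorname{Re}G-(c+d)H+2H\operatorname{Re}G]$, which is that of $\widetilde F_1$.

*The term $F_2$.* We have $\Pi(c)^2\lesssim d/r$ and $\Pi_\lambda(c)^2=\Pi(c)^2(1+O(X^{-2}+Y^{-2}))$. By (14), replacing $\Pi_\lambda(c)$ by $\Pi(c)$ costs $O(\eta)$.

Put $h=\sum_yq_y/Y^2=-G'(c)$, so that $h\lesssim\eta$. Expanding $\theta$ in (11) gives
$$\gamma=r-(c+s)\eta+O(d\eta^2),\qquad h=\eta-(c+s)\eta_2+O(\eta^2). \tag{16}$$
Since $G_\nu(c)=\gamma+O(1/Y)=r+O(d\eta)$, summing over $x$ gives
$$\sum\frac\omega{XY}=\gamma^2+O(\eta),\qquad\sum\frac\omega{XY^2}=rh+O(\mathcal E).$$
Now use the identities
$$\frac1{X(X+Y)}=\frac1{2XY}+\frac{y-x}{2XY(X+Y)},\qquad\frac1{X^2(X+Y)}=\frac1{XY^2}+\frac{y-x}{X^2Y^2}-\frac1{XY(X+Y)} .$$
Antisymmetric terms cancel in a path sum unless $|x-y|=1$. So (10) and (14) give
$$\sum\frac\omega{X(X+Y)}=\frac{\gamma^2}2+O\Big(\frac rd\,\mathcal E\Big),\qquad\sum\frac\omega{X^2(X+Y)}=rh+O(\mathcal E).$$
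Equation (13), applied to $1/X$, gives
$$\sum\frac\omega{XY(y-x)}=\gamma+(r-c-d)h+O(\mathcal E).$$
Also $\eta_2(r^2-\gamma^2)\lesssim r\eta^2$. Collecting terms,
$$F_2=\frac{\gamma^2}2\Big(\Pi(c)^2-\frac{s^2}{c^2}\Big)-\frac12\big[r^2\eta_2+\gamma+(3r-c-d)h\big]+O(\mathcal E).$$
Both $c$ and $d$ equal $r+O(s)$. By (10) and (16), the square bracket is
$$r^2\eta_2+(r-r\eta)+(r\eta-r^2\eta_2)+O(\mathcal E)=r+O(\mathcal E).\qquad\square$$

### 4.2 The main inequality

**Lemma 4.2.** *For every $\mu$,*
$$\widetilde F_1+\widetilde F_2\le|\mu|+T_2,\qquad T_2=r(d-c)+\binom r2+cs .$$

*Proof.* Put $\zeta=d-G=\delta+iuH$, so that $\Pi=1+\zeta/z$. Define
$$\Psi(z)=2G^2-(c+d)G+\frac{(2c\zeta+\zeta^2)G}{z}.$$
Expanding $|\Pi|^2=[(c+\delta)^2+u^2(1+H)^2]/(c^2+u^2)$ verifies the identity
$$|\Pi|^2(d-\delta+\Lambda H)=\operatorname{Re}G-\frac{\operatorname{Im}\Psi}u+\frac{4\Lambda(u^2H^2+c\delta H)+H(\Lambda+c)(u^2H^2+\delta^2)}{c^2+u^2}. \tag{17}$$
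Moreover,
$$\delta=d-\sum_yp_y+\sum_yp_y\frac{cY+u^2}{Y^2+u^2}\ge s+cH .$$
As $d-c\le s$, this gives $\Lambda\le-\delta$ and $cH\le\delta$. The last numerator in (17) is therefore at most
$$-4\delta(u^2H^2+c\delta H)+cH(u^2H^2+\delta^2)\le0 .$$

The real rational function $\Psi$ vanishes at infinity and has no pole in $\operatorname{Re}z>0$. Cauchy's formula gives $-\pi^{-1}\int(\operatorname{Im}\Psi/u)\,du=\Psi(c)$. Also $\pi^{-1}\int\operatorname{Re}G\,du=|\mu|$. Hence
$$\widetilde F_1+\widetilde F_2\le|\mu|+\Psi(c)+\widetilde F_2=|\mu|+\Phi(\gamma)-\frac r2,$$
where
$$\Phi(\gamma)=(d-c)\gamma+\frac{\gamma^2}2+\frac dc\,\gamma(d-\gamma)+\frac{\gamma^2\big((d-\gamma)^2-s^2\big)}{2c^2}.$$

Write $t=r-\gamma\in[0,r]$. Using $\gamma^2/c^2\le r/d\le1\le d/c$, we find
$$\begin{aligned}\Phi(r)-\Phi(\gamma)&=t\Big[d-c+r-\frac t2+\frac dc(s-r+t)-\frac{\gamma^2(2s+t)}{2c^2}\Big]\\&\ge t\Big[d+\frac{d^2}c+\frac{r^2}d-3c\Big].\end{aligned}$$
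The three positive terms in the last bracket have product $c^3$, so the bracket is nonnegative by the arithmetic–geometric mean inequality. Finally, $\Phi(r)-r/2=T_2$. □

### 4.3 Normalization and proof of Theorem 1.2

Equation (4), Lemma 3.2, Proposition 3.3, and Lemmas 4.1 and 4.2 give a universal $C_1$ such that
$$\mathbb E\,Q_A(U^*\rho U)\le\frac{n+2+T_2+C_1\mathbb E\mathcal E}{(n+1)(n+2)}. \tag{18}$$
We absorb the error term using the trace saved by the products in the definition of $a_i$.

Put $T_1=rd-\binom{r+1}2+cd$, so that $\Sigma(b)=n+T_1$. Then $T_1+T_2=\Gamma+1$. Since $T_2\ge1$, we have $T_1\le\Gamma\le n$.

Let $\mathcal S=\sum_{k\le r}(d-k)/X_k$. Because $\sum_{k\le r}1/(b_k+1)\le1$, for $\lambda\subset\mu$ we have
$$n+T_1-\operatorname{Tr}A\ge\sum_id_i\,\frac c2\sum_{k<i}\frac1{b_k+1}\ge\frac c4\,\mathcal S .$$
The laws of $\lambda$ and $\mu$ can be coupled with $\lambda\subset\mu$, by measuring the commuting projectors $P_\lambda\otimes\mathrm I$ and $P_\mu$.

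Nonnegativity of the loss gives $Q_A\ge1/(n+T_1)$. Thus
$$\operatorname{Tr}A\cdot Q_A\le(n+T_1)Q_A-\frac{n+T_1-\operatorname{Tr}A}{n+T_1}.$$
Take expectations, and use (18) and $(n+T_1)^2\le4(n+1)(n+2)$:
$$1+\mathbb E\chi^2_{\rm B}\le\Big(1+\frac{T_1-1}{n+1}\Big)\Big(1+\frac{T_2}{n+2}\Big)+\frac{\mathbb E[4C_1\mathcal E-c\mathcal S/4]}{n+T_1}.$$
The product is at most $(1+\Gamma/(2n))^2$.

It remains to bound the last numerator. We have $\mathcal E\le2\mathcal S+\mathbf 1_{r=d}/d$. If $d\ge d_0:=(32C_1)^2$, then $c\ge32C_1$, and the numerator is at most $4C_1\mathbf 1_{r=d}/d$. If $d<d_0$, then $\mathcal E\le r\le d_0^2/d$. These bounds give the stated values of $\kappa$. □

## A Pure states and qubits

**Proposition A.1.** *For every $d\ge2$, $nR_n(d,1)\to2(d-1)(1+\sqrt d)$. Also $nR_n(2,2)\to5$.*

*Proof.* Theorem 1.1 supplies both lower bounds.

*Pure states.* Here $s=d-1$. Use the covariant measurement, and spread mass $a$ uniformly on the complement of the observed direction. By [1, Equations (36) and (38)], the loss is
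$$\frac{(a-t)^2}{1-a}+\frac{st^2}a-2t+a+\frac{4t(1-t)}{1-a+a/s},\qquad t\sim\mathrm{Beta}(s,n+1).$$
We have $n\mathbb Et\to s$ and $n^2\mathbb Et^2\to sd$. Taking $a=s\sqrt d/n$ gives the limit $2s(1+\sqrt d)$.

*Qubits.* Use Keyl's measurement with $a_i=\lambda_i+2$. The Bures weights are at most $W_{11}=1/a_1$, $W_{12}=W_{21}=2/a_1$, and $W_{22}=1/a_2$. We show that $\sum_\lambda\langle W,C\rangle\le|\mu|+2$.

Put $m=\mu_2$, $M=\mu_1+1$, and $k=M-m=\dim V_\mu$. Tensoring $v_\lambda$ with $e_1$ gives another highest-weight vector. Hence $K_x(1)=\dim V_\lambda/\dim V_\nu$ for a box in row one, and $K_x(1)=0$ otherwise. Likewise $C_{11}=\omega\dim V_\lambda/\dim V_\mu$ if both boxes lie in row one, and $C_{11}=0$ otherwise. Equation (5) determines the remaining entries. For $k\ge2$ the contributions are as follows.

- Two boxes in row one contribute
$$\frac{M(k-2)^2(k+3)}{k^2(k-1)}+\frac{2M(M-1)(k-2)}{k^2(k-1)(m+2)}\le M-\frac{4M}{k^2}+\frac2{m+2},$$
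where we used $M(M-1)/(m+2)\le2M+k^2/(m+2)$.
- One box in each row contributes
$$-\frac{4m}{k+1}+\frac{2Mm}{(k+1)(m+1)}\le-\frac{2m}{k+1}+\frac{2m}{m+1}.$$
- Two boxes in row two contribute $(m-1)_+(k+2)/k$.

For $m=0$ the total is at most $M+1$. For $m\ge1$ it is at most $M+m+1$, because $2m/(k(k+1))\le4M/k^2$. If $k=1$, the total is $m-3$. In every case it is at most $M+m+1=|\mu|+2=n+4$.

Equations (1) and (4) now give, for every $n$,
$$R_n(2,2)\le\frac{(n+4)^2}{(n+1)(n+2)}-1=\frac{5n+14}{(n+1)(n+2)}.\qquad\square$$
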